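\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of Consistency for an Estimator of Skewness of Partial Sums of Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the results of Nasari and Ould-Haye on the moments of partial sums of short and long memory linear processes, and on the estimation of the scaled third moment. Consistency is derived from one orthogonality inequality for cubic forms, which reduces the variance of the estimator to ordinary covariances. For memory parameter $d<1/3$ we obtain the consistency theorem under its original hypotheses, with convergence in mean square. For $d\ge1/3$ the original statement is false for some of the bandwidths it allows. The same proof then gives consistency under one more bandwidth condition, which we show to be necessary for every innovation law under consideration. The proof therefore covers every case in which the original statement is true.
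\end{abstract}

\section{Introduction}

The skewness of a partial sum indicates how far its distribution is from the normal approximation. For dependent data it involves third order covariances at all lags, and so it cannot be recovered from the marginal distribution. Under weak dependence, estimating the sum of these covariances is a problem of bispectrum estimation (cf.\ Rosenblatt and Van Ness (1965)). Nasari and Ould-Haye (2020) considered linear processes of both short and long memory. They computed the asymptotic moments of the partial sums (their Theorem 1) and stated the consistency of a Bartlett type estimator of the scaled third moment (their Theorem 2). We refer throughout to the arXiv version of their paper.

Their consistency argument, the only one we know of, first replaces the sample mean by the true mean. It then expands second moments over six innovations and examines selected patterns of coincidence among the six indices, separately for the two lag sums in the estimator. Here we keep the sample mean and split the estimator into its expectation, a linear part and a cubic part. The linear part almost cancels, because centered observations sum to zero. The second moment of the cubic part is bounded by a sum of products of three covariances. A single estimate serves all three terms of the estimator, and no sign or monotonicity assumption is placed on the coefficients. The estimate also reveals a bandwidth condition that is missing from the original statement when $d\ge1/3$.

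The tools are classical. The cubic part is a sum of Wick, or Appell, products (cf.\ Giraitis and Surgailis (1986), Avram and Taqqu (1987)). Lemma \ref{cubic} is a bound of a type standard in that theory, analogous to the variance case of the inequality of Whittle (1960) for quadratic forms, and we prove it in full. The value $1/3$ is the usual threshold for third order polynomials of long memory sequences (cf.\ Dobrushin and Major (1979), Taqqu (1979), Surgailis (1982)). That estimating the mean can remove a leading long memory term is known from goodness of fit testing (cf.\ Beran and Ghosh (1991)). The moment asymptotics use the moment--cumulant formula, and the converse uses a standard decoupling device (cf.\ de la Pe\~na and Gin\'e (1999)). Our contribution is the resulting proof and the exact bandwidth condition.

Section 2 states the moment asymptotics (Theorem \ref{moments}). Section 3 states the consistency result (Theorem \ref{consistency}) and its converse (Theorem \ref{converse}). Section 4 illustrates the bandwidth condition, and Section 5 contains the proofs.

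\section{Moments and skewness of partial sums of linear processes}

Let $\varepsilon_i$, $i\in\Z$, be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$, and write $\eta=\E(\varepsilon_1^3)$ when this moment exists. We observe $X_1,\dots,X_n$ from the process
\begin{equation}\label{process}
X_t=\mu+\sum_{i=0}^\infty a_i\varepsilon_{t-i}.
\end{equation}
We assume either short memory, meaning that $\sum|a_i|<\infty$, in which case we set $d=0$, or long memory, meaning that $a_i\sim c(d)i^{d-1}$ with $c(d)>0$ and $0<d<1/2$. Neither the skewness nor its estimator depends on $\mu$, so we take $\mu=0$. Put $S_n=X_1+\dots+X_n$ and, for integers $r\ge2$,
$$
m(d)=\begin{cases}\sum_{i\ge0}a_i,&d=0,\\ c(d)/d,&d>0,\end{cases}
\qquad
I_r=\frac1{1+rd}+\int_0^\infty\big((1+x)^d-x^d\big)^r\,dx.
$$
The first result is Theorem 1 of Nasari and Ould-Haye (2020).

\begin{thm}\label{moments}
Let $0\le d<1/2$, $k\ge2$ and $\E|\varepsilon_1|^k<\infty$. As $n\to\infty$,
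$$
n^{-p(1+2d)}\,\E(S_n^k)\to m(d)^k\sigma^k\,\frac{k!}{2^pp!}\,I_2^p\qquad\text{if }k=2p,
$$
and
$$
\sqrt n\,n^{-\frac k2(1+2d)}\,\E(S_n^k)\to m(d)^k\eta\,\sigma^{k-3}\binom k3\frac{(2\ell)!}{2^\ell\ell!}\,I_3I_2^\ell\qquad\text{if }k=3+2\ell.
$$
\end{thm}

The cases $k=2$ and $k=3$ determine the behaviour of the skewness $\beta_n=\E(S_n^3)/[\mathrm{Var}(S_n)]^{3/2}$.

\begin{corollary}
If $\E|\varepsilon_1|^3<\infty$ and $m(d)\ne0$, then $\sqrt n\,\beta_n\to k(d):=\eta\,\sigma^{-3}I_3I_2^{-3/2}$.
\end{corollary}

\section{Consistency of the estimator for skewness of partial sums}

The quantity to be estimated is $\mathcal S_3(d)=n^{-1-3d}\,\E(S_n^3)$, which tends to $\eta\,m(d)^3I_3$. Let $\bar X=S_n/n$ and $Y_t=X_t-\bar X$. For integer bandwidths $q_1,q_2,q_3$, the estimator of Nasari and Ould-Haye is
\begin{equation}\label{estimator}
\begin{split}
\overline{\mathcal S}_3(d)={}&q_1^{-3d}\,\overline\Delta(0)+3q_2^{-3d}\sum_{h=1}^{q_2}\Big(1-\frac h{q_2}\Big)\overline\Delta(h)\\
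&+6q_3^{-3d}\sum_{h=1}^{q_3-1}\sum_{h'=1}^{q_3-h}\Big(1-\frac{h+h'}{q_3}\Big)\overline\Delta(h,h'),
\end{split}
\end{equation}
where $\overline\Delta(0)=n^{-1}\sum_{j=1}^nY_j^3$ and, for $h,h'\ge1$,
$$
\overline\Delta(h)=\frac1n\sum_{j=1}^{n-h}\big(Y_j^2Y_{j+h}+Y_jY_{j+h}^2\big),\qquad
\overline\Delta(h,h')=\frac1n\sum_{j=1}^{n-h-h'}Y_jY_{j+h}Y_{j+h+h'}.
$$
Their paper does not define $\overline\Delta(0)$ separately. We count each cube once, as their decomposition of $\E(S_n^3)$ requires. Set
$$
\delta_n=\begin{cases}
q_3^2/n,&0\le d<1/3,\\
q_3^2(\log n)/n,&d=1/3,\\
q_3^{4-6d}/n^{3-6d},&1/3<d<1/2.
\end{cases}
$$

\begin{thm}\label{consistency}
Let $0\le d<1/2$, and assume that
\begin{equation}\label{hyp}
\E(\varepsilon_1^6)<\infty,\qquad q_\nu\to\infty,\qquad q_\nu^2=o(n),\qquad \nu=1,2,3.
\end{equation}
If $\delta_n\to0$, which is automatic when $d<1/3$, then $\overline{\mathcal S}_3(d)-\mathcal S_3(d)\to0$ in mean square, and hence in probability.
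\end{thm}

Theorem 2 of Nasari and Ould-Haye asserts convergence in probability under (\ref{hyp}) alone. The next result shows that the extra condition cannot be removed or weakened. It is not used in the proof of Theorem \ref{consistency}.

\begin{thm}\label{converse}
Assume (\ref{hyp}). If $\overline{\mathcal S}_3(d)-\mathcal S_3(d)=o_P(1)$, then $\delta_n\to0$.
\end{thm}

\begin{Rem}
For a counterexample to the original statement, take any process (\ref{process}) with $d=0.4$ and $\E(\varepsilon_1^6)<\infty$, and let $q_1=q_2=q_3=\lceil n^{0.4}\rceil$. Then (\ref{hyp}) holds, but $\delta_n\sim n^{0.04}$. In the expansion over six innovations, $\delta_n$ comes from the pattern of three pairs, which is not among those estimated in the original argument.
\end{Rem}

Theorems \ref{moments} and \ref{consistency}, with the continuous mapping theorem, give an estimator of the scaled skewness.

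\begin{corollary}
Assume (\ref{hyp}), $\delta_n\to0$ and $m(d)\neq0$. If $\hat v_n$ converges in probability to the long run variance $\sigma^2m(d)^2I_2$, then $\overline{\mathcal S}_3(d)/\hat v_n^{3/2}\to k(d)$ in probability.
\end{corollary}

Nasari and Ould-Haye take for $\hat v_n$ the Bartlett estimator studied by Abadir {\it et al.}\ (2009).

\section{Numerical illustrations}

Assume (\ref{hyp}), and let $q_3=\lceil n^\alpha\rceil$ with $0<\alpha<1/2$. By Theorems \ref{consistency} and \ref{converse}, the estimator is consistent exactly when
$$
\alpha<\alpha^*(d):=\min\Big\{\frac12,\ \frac{3-6d}{4-6d}\Big\}.
$$
Table 1 lists some values of this exponent.

\begin{table}[ht]
\centering
\caption{The critical bandwidth exponent}
\medskip
\begin{tabular}{c|ccccc}
\hline
$d$&$[0,1/3]$&$0.35$&$0.40$&$0.45$&$0.49$\\
\hline
$\alpha^*(d)$&$1/2$&$9/19$&$3/8$&$3/13$&$3/53$\\
\hline
\end{tabular}
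\end{table}

The choice $q_3=\lceil n^{0.1}\rceil$, suggested by Nasari and Ould-Haye for long memory, is thus consistent if and only if $d<13/27\approx0.481$. This range contains the values $0.2$ and $0.4$ used in their simulations.

\section{Proofs}

We put $a_i=0$ for $i<0$. The letters $C$ and $c$ denote positive constants, which may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on $n$, the bandwidths or the summation indices. We use the Marcinkiewicz--Zygmund inequality in the following form: if $p\ge2$ and the $\zeta_i$ are i.i.d., centered and in $L^p$, then for real $u_i$,
\begin{equation}\label{MZ}
\Big\|\sum_i u_i\zeta_i\Big\|_p\le C_p\|\zeta_1\|_p\Big(\sum_iu_i^2\Big)^{1/2}.
\end{equation}
In particular, such a series converges in $L^p$ when its coefficients are square summable.

Let $\rho(h)=\sum_i|a_ia_{i+h}|=\rho(-h)$. If $d>0$, then $|a_i|\le C(1+i)^{d-1}$ for $i\ge0$, and splitting the sum at $i=|h|$ gives $\rho(h)\le C(1+|h|)^{2d-1}$. If $d=0$, both $(a_i)$ and $\rho$ are absolutely summable. In either case, for all integers $M\ge1$,
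\begin{equation}\label{basic}
\sup_j\sum_{i=j+1}^{j+M}|a_i|\le CM^d,\qquad \sum_{|h|\le M}\rho(h)\le CM^{2d}.
\end{equation}

\subsection{Proof of Theorem \ref{moments}}

Let $A_j=\sum_{i\le j}a_i$, so that $j^{-d}A_j\to m(d)$ as $j\to\infty$. Then $S_n=\sum_{j\ge0}b_j\varepsilon_{n-j}$ with $b_j=A_j-A_{j-n}$. The functions $f_n(x)=n^{-d}b_{\lfloor nx\rfloor}$ are uniformly bounded by (\ref{basic}). They tend to $m(d)x^d$ for $0<x<1$ and to $m(d)(x^d-(x-1)^d)$ for $x>1$. If $d>0$, then $|f_n(x)|\le C(x-1)^{d-1}$ for $x\ge2$. If $d=0$, then $\int_2^\infty|f_n|\le\sum_{i>n}|a_i|\to0$. Dominated convergence therefore gives, for every integer $r\ge2$,
$$
n^{-1-rd}\sum_{j\ge0}b_j^r=\int_0^\infty f_n(x)^r\,dx\to m(d)^rI_r.
$$

Let $\kappa_r$ be the $r$th cumulant of $\varepsilon_1$. By independence and convergence in $L^k$, the $r$th cumulant of $S_n$ is $\kappa_r\sum_jb_j^r$ for $2\le r\le k$, and the first is zero. The moment--cumulant formula yields
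$$
\E(S_n^k)=\sum_\pi\prod_{B\in\pi}\Big(\kappa_{|B|}\sum_jb_j^{|B|}\Big)
=\sum_\pi n^{kd+|\pi|}\Big(m(d)^k\prod_{B\in\pi}\kappa_{|B|}I_{|B|}+o(1)\Big),
$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ without singletons and $|\pi|$ is the number of blocks. For $k=2p$, the largest value of $|\pi|$ is $p$, attained by the $k!/(2^pp!)$ pairings. For $k=3+2\ell$ it is $\ell+1$, attained by the $\binom k3(2\ell)!/(2^\ell\ell!)$ partitions into one triple and $\ell$ pairs. Since $\kappa_2=\sigma^2$ and $\kappa_3=\eta$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{consistency}}\label{mainproof}

By rescaling, assume that $\sigma=1$. Unless stated otherwise, the indices $r,s,t$, with or without primes, run over $1,\dots,n$. We have
$$
Y_t=\sum_iy_{ti}\varepsilon_i,\qquad y_{ti}=a_{t-i}-\bar a_i,\qquad \bar a_i=\frac1n\sum_sa_{s-i}=O(n^{d-1}).
$$
Write $\Gamma_{st}=\E(Y_sY_t)$ and $\Gamma_{rst}=\E(Y_rY_sY_t)$, and define the Wick product
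$$
W_{rst}=Y_rY_sY_t-\Gamma_{rst}-\Gamma_{st}Y_r-\Gamma_{rt}Y_s-\Gamma_{rs}Y_t.
$$

\begin{lemma}\label{cubic}
There is a constant $C$, depending only on the law of $\varepsilon_1$, such that for every real array $(w_{rst})$,
\begin{equation}\label{wick}
\E\Big[\Big(\sum_{r,s,t}w_{rst}W_{rst}\Big)^2\Big]\le C\sum_{r,s,t}\ \sum_{r',s',t'}w_{rst}w_{r's't'}\Gamma_{rr'}\Gamma_{ss'}\Gamma_{tt'}.
\end{equation}
\end{lemma}

\begin{proof}
The series for $Y_t$ converge in $L^6$, so by truncation we may suppose them finite. The expression $W_{rst}$ is trilinear in $(Y_r,Y_s,Y_t)$. Hence
$$
\sum_{r,s,t}w_{rst}W_{rst}=\sum_{i,j,k}c_{ijk}\xi_{ijk},\qquad c_{ijk}=\sum_{r,s,t}w_{rst}\,y_{ri}y_{sj}y_{tk},
$$
where $\xi_{ijk}$ is the same expression formed from $(\varepsilon_i,\varepsilon_j,\varepsilon_k)$. It is symmetric in its indices and, for distinct $i,j,k$,
$$
\xi_{ijk}=\varepsilon_i\varepsilon_j\varepsilon_k,\qquad
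\xi_{iik}=(\varepsilon_i^2-1)\varepsilon_k,\qquad
\xi_{iii}=\varepsilon_i^3-3\varepsilon_i-\eta.
$$
Each of these is a product of independent centered factors, one for each distinct index. Two of them are therefore orthogonal unless their sets of indices coincide. At most six triples share a given set of indices, so the left side of (\ref{wick}) is at most $6\max\E(\xi_{ijk}^2)\sum c_{ijk}^2$. Since $\Gamma_{rr'}=\sum_iy_{ri}y_{r'i}$, the sum on the right side of (\ref{wick}) equals $\sum c_{ijk}^2$.
\end{proof}

\noindent{\it The effect of centering.}
Let $\gamma_{st}=\E(X_sX_t)$ and $\gamma_{rst}=\E(X_rX_sX_t)=\eta\sum_ia_{r-i}a_{s-i}a_{t-i}$, for all integers $r,s,t$. Both are $O(\rho(s-t))$. Moreover,
\begin{equation}\label{centering}
\Gamma_{st}=\gamma_{st}+O(n^{2d-1}),\qquad \Gamma_{rst}=\gamma_{rst}+O(n^{d-1}).
\end{equation}
The first relation holds because $\E(X_t\bar X)$ and $\E(\bar X^2)$ are $O(n^{2d-1})$ by (\ref{basic}). For the second, expand $\Gamma_{rst}=\eta\sum_iy_{ri}y_{si}y_{ti}$. Each of the seven sums other than $\gamma_{rst}$ has a factor $\bar a_i=O(n^{d-1})$. Its other two factors have $\ell^2$ norms at most $(\sum a_i^2)^{1/2}$, so the Cauchy--Schwarz inequality applies. From (\ref{basic}), (\ref{centering}) and $\min(M,n)\,n^{2d-1}\le M^{2d}$ we obtain
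\begin{equation}\label{local}
\sum_{s:\,|s-t|\le M}|\Gamma_{st}|\le CM^{2d},\qquad M\ge1.
\end{equation}

\noindent{\it A common form for the three terms.}
Fix $\nu\in\{1,2,3\}$ and write $q=q_\nu$. For all integers $r,s,t$, let
$$
w_{rst}=\Big(1-\frac{\max(r,s,t)-\min(r,s,t)}q\Big)_+
$$
if the set $\{r,s,t\}$ has exactly $\nu$ elements, and $w_{rst}=0$ otherwise. These weights lie in $[0,1]$, and they are symmetric and translation invariant. The number $N$ of pairs $(s,t)\in\Z^2$ with $w_{0st}\neq0$ is at most $4q^2$, and at most $6q$ if $\nu\le2$. The $\nu$th term of (\ref{estimator}) is
$$
T_\nu=\frac1{nq^{3d}}\sum_{r,s,t}w_{rst}Y_rY_sY_t=\E(T_\nu)+L+H,
$$
where
$$
L=\frac3n\sum_r\tau_rY_r,\qquad \tau_r=q^{-3d}\sum_{s,t}w_{rst}\Gamma_{st},\qquad H=\frac1{nq^{3d}}\sum_{r,s,t}w_{rst}W_{rst}.
$$
We take $n$ so large that $q^2\le n$.

\medskip
\noindent{\it The expectation and the linear part.}
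By stationarity, the numbers
$$
\theta_\nu(q)=q^{-3d}\sum_{s,t\in\Z}w_{rst}\gamma_{rst},\qquad \tau=q^{-3d}\sum_{s,t\in\Z}w_{rst}\gamma_{st}
$$
do not depend on $r$. Restricting $s,t$ to $[1,n]$ leaves them unchanged if $q<r\le n-q$. For the remaining $r$, whose indicator we denote by $e_r$, it changes them by $O(q^{-3d}\cdot q\cdot q^{2d})=O(q^{1-d})$, in view of (\ref{basic}). Thus (\ref{centering}) gives
\begin{align}
q^{-3d}\sum_{s,t}w_{rst}\Gamma_{rst}&=\theta_\nu(q)+O(Nq^{-3d}n^{d-1})+O(q^{1-d})e_r,\label{row3}\\
\tau_r&=\tau+O(Nq^{-3d}n^{2d-1})+O(q^{1-d})e_r.\label{row2}
\end{align}
Averaging (\ref{row3}) over $r$, we get
\begin{equation}\label{bias}
|\E(T_\nu)-\theta_\nu(q)|\le C(q^2/n)^{1-d}+Cq^2/n.
\end{equation}
Since $\sum_rY_r=0$, the constant $\tau$ contributes nothing to $L$. By (\ref{local}), a combination of $M$ consecutive $Y_r$ with coefficients in $[-1,1]$ has variance at most $CM^{1+2d}$. Applying this to the two error terms of (\ref{row2}), with $M=n$ and $M=q$ respectively, we get
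\begin{equation}\label{linear}
\E(L^2)\le CN^2q^{-6d}n^{6d-3}+Cq^3/n^2.
\end{equation}

\noindent{\it The cubic part.}
We bound the sum on the right of (\ref{wick}). At most $nN$ triples $(r,s,t)$ have nonzero weight. If $d=0$, three applications of (\ref{local}) with $M=n$ bound the sum by $CnN$.

If $d>0$, classify the nonzero terms by $h=|r-r'|$, noting that $|s-s'|$ and $|t-t'|$ are within $2q$ of $h$. The terms with $h\le4q$ contribute at most $CnNq^{6d}$, by three applications of (\ref{local}) with $M=6q$. For each $h$ with $4q<h<n$ there are at most $2nN^2$ terms. In these, all three distances lie in $[h/2,n]$, so each covariance is $O(h^{2d-1})$ by (\ref{centering}). Hence, for every $d$,
\begin{equation}\label{cubicbound}
\E(H^2)\le C\frac{q^2}n+CR,\qquad R:=\frac{N^2}{nq^{6d}}\sum_{h=q}^nh^{6d-3}.
\end{equation}

\noindent{\it Conclusion.}
The first term in (\ref{linear}) is $O(R)$. Therefore (\ref{bias})--(\ref{cubicbound}) give
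$$
\E\big[(T_\nu-\theta_\nu(q))^2\big]\le C\big(q^2/n+R\big).
$$
If $d<1/3$, then $R=O(q^2/n)$. If $d\ge1/3$ and $\nu\le2$, then $R\le36\,n^{-1}\sum_{h=1}^nh^{6d-3}\to0$. If $d\ge1/3$ and $\nu=3$, then $R=O(\delta_n)$; this is the only place where the extra condition is needed. Thus $T_\nu-\theta_\nu(q_\nu)\to0$ in mean square for each $\nu$.

It remains to identify the limit. A triple with $\max-\min=D$ has $(q-D)_+$ translates in $\{1,\dots,q\}^3$. So, by Theorem \ref{moments}, as $q\to\infty$,
$$
\theta_1(q)+\theta_2(q)+\theta_3(q)=q^{-1-3d}\,\E(S_q^3)\to\eta\,m(d)^3I_3.
$$
Clearly $\theta_1(q)=q^{-3d}\gamma_{000}$ converges. So does
$$
\theta_2(q)=3q^{-3d}\sum_{h=1}^q\Big(1-\frac hq\Big)(\gamma_{00h}+\gamma_{h0h}),
$$
whose summands are $O(\rho(h))$: dominated convergence applies if $d=0$, and $\theta_2(q)=O(q^{-d})$ if $d>0$. Hence $\theta_3(q)$ converges too. It follows that $\theta_1(q_1)+\theta_2(q_2)+\theta_3(q_3)$ tends to $\eta\,m(d)^3I_3$, which is also the limit of $\mathcal S_3(d)$. \qed

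\subsection{Proof of Theorem \ref{converse}}

Only $d\ge1/3$ needs proof. We keep the notation of Section \ref{mainproof}, with $\nu=3$ and $q=q_3$, and let $c_{ijk}$ be the coefficients from the proof of Lemma \ref{cubic} for these weights. Under (\ref{hyp}) alone, $T_1$, $T_2$ and $\mathcal S_3(d)$ converge in probability to constants. By hypothesis, so does $T_3$. Let $J$ be the set of triples $(i,j,k)\equiv(0,1,2)\pmod 3$, and put
$$
V_n=n^{-2}q^{-6d}\sum_{(i,j,k)\in J}c_{ijk}^2.
$$
We show that $V_n\to0$, and that $V_n\ge c\,\delta_n$ for large $n$.

\medskip
\noindent{\it Proof that $V_n\to0$.}
Let $(\varepsilon_i')$ be an independent copy of $(\varepsilon_i)$, and set $\zeta_i=\varepsilon_i-\varepsilon_i'$. For $A\subset\{0,1,2\}$, form $T^A$ from $T_3$ by replacing $\varepsilon_i$ with $\varepsilon_i'$ whenever $i$ modulo 3 belongs to $A$. In the alternating sum of the $T^A$, every monomial that misses a residue class cancels. Hence, with convergence of the series in $L^2$,
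$$
U:=\sum_A(-1)^{|A|}T^A=\frac6{nq^{3d}}\sum_{(i,j,k)\in J}c_{ijk}\zeta_i\zeta_j\zeta_k,\qquad \E(U^2)=288\,V_n.
$$
Each $T^A$ has the law of $T_3$, so $U\to0$ in probability.

If a family $(Z_i)$ is independent of the $\zeta_i$ over which we sum, then (\ref{MZ}), applied conditionally, and Minkowski's inequality give $\|\sum Z_i\zeta_i\|_4^2\le C\sum\|Z_i\|_4^2$. Using this once for each residue class, we get $\E(U^4)\le C[\E(U^2)]^2$. By the Paley--Zygmund inequality, whenever $V_n>0$,
$$
P\Big(U^2\ge\tfrac12\E(U^2)\Big)\ge\frac{[\E(U^2)]^2}{4\,\E(U^4)}\ge c.
$$
Since $U\to0$ in probability, this forces $V_n\to0$.

\medskip
\noindent{\it Proof that $V_n\ge c\,\delta_n$.}
Let $\lambda\in(0,1/8)$ be a constant to be chosen, and let $n$ be large. Consider the triples $(i,j,k)$ with
\begin{equation}\label{region}
n/4\le k\le n/2,\qquad 12q\le h:=k-i\le\lambda n,\qquad h/3\le k-j\le2h/3.
\end{equation}
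Writing $r=t+u$ and $s=t+v$, we have
$$
c_{ijk}=\sum_{u,v\in\Z}w_{uv0}\,G_{uv},\qquad G_{uv}=\sum_t y_{t+u,i}\,y_{t+v,j}\,y_{tk},
$$
where the last sum is over all $t$ with $t,t+u,t+v\in[1,n]$. Fix $u,v$ with $w_{uv0}\ne0$, so that $|u|,|v|,|u-v|<q\le h/12$. Then $h_1=h+u$, $h_2=k-j+v$ and $h_1-h_2$ all lie in $[h/4,2h]$, and the range of $l=t-k$ includes $0,\dots,2h$.

Expand $G_{uv}$ using $y_{ti}=a_{t-i}-\bar a_i$. The part free of $\bar a$ is $\sum_la_{l+h_1}a_{l+h_2}a_l$. Choose $l_0\geq1$ such that $a_l\ge c\,l^{d-1}$ for $l\ge l_0$. As $q\to\infty$, we may assume that $h/4\ge l_0$. The terms with $l<l_0$ then total $O(h^{2d-2})$. All other terms are positive, and those with $h\le l\le2h$ total at least $c\,h^{3d-2}$.

Each of the other seven parts has a factor $\bar a=O(n^{d-1})$ that does not depend on $t$. The sum over $t$ of the absolute product of the remaining two factors is at most $\rho(h_1)$, $\rho(h_2)$ or $\rho(h_1-h_2)$ if neither is an $\bar a$. Otherwise it is $O(n^{2d-1})$ by (\ref{basic}). In all cases it is $O(h^{2d-1})$. Therefore
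$$
G_{uv}\ge h^{3d-2}\big(c-Ch^{-d}-C(h/n)^{1-d}\big),
$$
with constants independent of $\lambda$. Fix $\lambda$ so small that the bracket is at least $c/2$ for large $n$.

The weights are nonnegative, and $q\sum_{u,v}w_{uv0}$ counts the ordered triples of distinct elements of $\{1,\dots,q\}$. Thus $\sum_{u,v}w_{uv0}=(q-1)(q-2)$, and $c_{ijk}\ge c\,q^2h^{3d-2}$ on (\ref{region}). For each $h\equiv2\pmod3$ in $[12q,\lambda n]$, at least $c\,nh$ triples of $J$ satisfy (\ref{region}) with that value of $h$. Hence
$$
V_n\ge c\,\frac{q^{4-6d}}n\sum_{\substack{12q\le h\le\lambda n\\ h\equiv2\ (\mathrm{mod}\ 3)}}h^{6d-3}.
$$
Since $q\le\sqrt n$, the last sum is at least $c\log n$ if $d=1/3$, and at least $c\,n^{6d-2}$ if $d>1/3$. So $V_n\ge c\,\delta_n$, and $\delta_n\to0$. \qed

\end{document}
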